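# Source Universality of Flow Matching on Manifold Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the tangent/normal decomposition of the flow-matching velocity becomes when the source is not Gaussian. The normal part survives. The tangent part is driven by a *slice* of the source through the seed, not by its projection. Guided by this, we prove that in high dimension all smooth sources $e^{-V}$ give the same sampler. On any randomly oriented data set of bounded Gaussian width, flat or curved, the sample generated from $X_0$ is asymptotically the sample that Gaussian flow matching generates from the direction of $\nabla V(X_0)$. The noise coordinates may be dependent, and the smoothness condition $\|\nabla^2V\|=o(\sqrt{d_x})$ is sharp. In the strongly log-concave case we obtain the sharp squared error $d_0^2/d_x$. Finally, codimension adds to the tail index of every source, so heavy-tailed sources do not give Lipschitz samplers for heavy-tailed data of large codimension.

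## 1. Introduction

We study how the flow-matching sampler depends on its source distribution when the data are low-dimensional. Flow matching (Lipman et al., 2023) allows any source, and Student, colored and mixture sources are all in use.

Pi et al. (2026) consider data $X_1=UH$ on a $d_0$-dimensional subspace of $\mathbb R^{d_x}$. They split the velocity of every order into a linear normal contraction and a tangent field that depends only on $U^\top x$. Their estimator and their rates are built on this splitting. Its proof uses the independence of the tangent and normal parts of Gaussian noise.

For other sources this independence fails. The $d_x-d_0$ normal coordinates of the noise are observed exactly, and each carries a little information about the tangent noise. *What does the sampler do with this information?*

It uses it to become the Gaussian sampler. Write $\Psi$ for the sampler with source $e^{-V}$ and $\Psi^\gamma$ for the sampler with standard Gaussian source. We prove

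$$\Psi(X_0)\approx\Psi^\gamma\Big(\sqrt{d_x}\,\frac{\nabla V(X_0)}{|\nabla V(X_0)|}\Big).\tag{1}$$

Any two exact samplers agree in law, but (1) holds seed by seed. It extends to trajectories and to their Euler discretizations. The length of $\nabla V(X_0)$ only rescales time.

**Contributions.**

- **Decomposition for a General Source.** The tangent dynamics is latent flow matching started from a slice of the source (Theorem 3.1).
- **Universality on Curved Data.** We prove (1) with no assumption of linearity, density or reach on the data (Theorem 4.1). The smoothness threshold for the source is optimal (Proposition 4.1).
- **Sharp Dimension Dependence.** For strongly log-concave latent laws and well-conditioned log-concave sources, the worst-case squared error has order $d_0^2/d_x$ (Theorem 4.2).
- **A Curse of Codimension.** Along almost every subspace, the slices have $d_x-d_0$ more moments than the source. This forces the sampler to grow polynomially on heavy-tailed data, with a sharp exponent (Theorem 4.3).

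**Organization.** Section 2 fixes the setting and Section 3 gives the decomposition. Section 4 states the main results, and Section 5 discusses their limits. The supplement contains all proofs.

### 1.1. Related Work

**Low-Dimensional Data.** Chen et al. (2023) introduced the tangent/normal decomposition for scores, and Pi et al. (2026) obtained it for velocities. Both use Gaussian noise.

**Non-Gaussian Sources.** Lee et al. (2025) compare sources empirically. Zhou et al. (2026) develop a sampling theory for sources with Lipschitz score. Heavy-tailed sources (Pandey et al., 2025) address the fact that Lipschitz maps cannot make tails heavier (Jaini et al., 2020), and Cherkaoui et al. (2026) study their statistical cost. Guan et al. (2025) prove that Student sources give Lipschitz velocities, under a density bound that forces more than $d_x$ finite moments. Xu et al. (2023) show that a Student-type model tends to Gaussian diffusion as auxiliary dimensions are added.

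**Gaussian Universality.** Replacing noise by its score is the idea of Le Cam's local asymptotic normality. It underlies channel universality for independent noise entries (Lesieur et al., 2015; Perry et al., 2018). Expansions of a log-density along one random direction appear in Metropolis scaling (Roberts et al., 1997; Sherlock, 2013; Yang et al., 2020), as does our quantity $J$. Gaussian behavior of random *projections* is classical (Diaconis & Freedman, 1984), and Fresen (2011) finds Gaussian sections of certain densities. Our chaining step follows the standard proof of the Dvoretzky–Milman theorem. Lemma E.1 uses the contraction of Kim & Milman (2012). It parallels the target-stability result of Chewi et al. (2025).

**Our Contribution.** To our knowledge, no earlier work identifies the samplers of general sources with the Gaussian sampler. Doing so requires a likelihood expansion that is uniform over all points a trajectory can reach, and control of the singular terminal time. We obtain both without independent coordinates or third derivatives.

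## 2. Background

### 2.1. Flow Matching Framework

Let $X_0$ have density $f=e^{-V}$ on $\mathbb R^{d_x}$, with $V\in C^2$ and $d_x\ge2$. Let $X_1\sim P_1$ be independent of $X_0$. Throughout, both are integrable, and either $X_1$ is bounded or $f$ and $\nabla f$ are bounded.

The path is $X_t=\mu_tX_1+\sigma_tX_0$, where the smooth schedule $\mu_t$ increases from 0 to 1 and $\sigma_t$ decreases from 1 to 0. Put $s=\mu_t/\sigma_t$ and define the denoiser

$$D_s(z)=\mathbb E[X_1\mid X_0+sX_1=z]=\frac{\int y\,f(z-sy)\,P_1(dy)}{\int f(z-sy)\,P_1(dy)}.\tag{2}$$

With $\kappa_{K,t}=\sigma_t^{(K)}/\sigma_t$ and $\lambda_{K,t}=\mu_t^{(K)}-\mu_t\kappa_{K,t}$, the order-$K$ velocity is

$$u_t^{(K)}(x):=\mathbb E[\partial_t^KX_t\mid X_t=x]=\kappa_{K,t}x+\lambda_{K,t}D_s(x/\sigma_t).\tag{3}$$

The flow of $u^{(1)}$ is $\psi_t(X_0)=\sigma_tz_s$, where

$$z_s'=D_s(z_s),\qquad z_0=X_0.\tag{4}$$

The laws of $X_0+sX_1$ solve the continuity equation for $D_s$. This field is integrable and locally Lipschitz in $z$, locally uniformly in $s$. Hence (4) almost surely has a unique global solution, and $z_s\sim X_0+sX_1$ (Ambrosio et al., 2008, Proposition 8.1.8). Moreover,

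$$\frac{d}{ds}\frac{z_s}{s}=-\frac{z_s-sD_s(z_s)}{s^2},\qquad z_s-sD_s(z_s)\overset{d}{=}\mathbb E[X_0\mid X_0+sX_1].\tag{5}$$

So the **sampler** $\Psi(X_0)=\psi_1(X_0):=\lim_{s\to\infty}z_s/s$ exists almost surely and has law $P_1$. We write $D_s^\gamma$, $g_s$ and $\Psi^\gamma$ for the denoiser, trajectory and sampler with the same data and source $N(0,I)$.

### 2.2. Manifold and Source Assumptions

The Gaussian width of a set is $\omega(\mathcal T)=\mathbb E\sup_{y\in\mathcal T}|\langle\gamma,y\rangle|$, with $\gamma\sim N(0,I)$. Data and source may vary with $d_x$, while the constants $C_0$ and $C(R)$ below do not.

**Assumption 2.1 (Low-Dimensional Data in Generic Position).** *$X_1=OY$, where $Y$ lies in a compact subset $\mathcal M_0$ of the unit ball with $\omega(\mathcal M_0)\le C_0$, and $O$ is an independent Haar rotation.*

The flow is always that of the data law given $O$. Probabilities also average over $O$. We put $\mathcal M=O\mathcal M_0$ and $\mathcal C=\operatorname{conv}\mathcal M$.

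By Dudley's inequality, covering numbers $(C/\delta)^{d_0}$ with fixed $C$ and $d_0$ suffice. Curved manifolds spanning all of $\mathbb R^{d_x}$ are therefore included.

**Assumption 2.2 (Smooth Source).** *There is $L=L(d_x)\ge1$ such that, for every $R$,*

$$\mathbb E|X_0|\le C_0\sqrt{d_x},\qquad \mathbb E|\nabla V(X_0)|^4\le C_0d_x^2,\qquad \mathbb E\sup_{|y|\le R}\|\nabla^2V(X_0+y)\|_{\rm op}^2\le C(R)L^2.$$

This holds with $L=1$ in the following cases.

- Centered Gaussians with spectrum in a fixed compact subset of $(0,\infty)$.
- I.i.d. logistic or finite-variance Student coordinates.
- The multivariate Student law with $\tau>1$ degrees of freedom. Here $\|\nabla^2V\|_{\rm op}$ and $|\nabla V|^2/(d_x+\tau)$ are at most $(d_x+\tau)/(\tau+|x|^2)$, and $\mathbb E|X_0|^{-4}=O(d_x^{-2})$.

## 3. Velocity Decomposition for a General Source

Let $X_1=UH$, where $U\in\mathbb R^{d_x\times d_0}$ has orthonormal columns. For $w\perp\operatorname{span}U$, the **slice** is the density

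$$q_w(a)\propto f(w+Ua),\qquad a\in\mathbb R^{d_0}.$$

It is defined for almost every $w$. Let $D^w_s$ and $\Psi^w$ be the latent denoiser and sampler with source $q_w$ and data $H$.

**Theorem 3.1 (Slice Decomposition).** *Put $\bar h=U^\top x$, $x_\perp=x-U\bar h$ and $w=x_\perp/\sigma_t$. For every order $K$,*

$$u_t^{(K)}(x)=U\big[\kappa_{K,t}\bar h+\lambda_{K,t}D_s^w(\bar h/\sigma_t)\big]+\kappa_{K,t}x_\perp .$$

*The flow conserves $w$, and $\Psi(w+Ua)=U\Psi^w(a)$. The sample $\Psi(X_0)$ is independent of $(I-UU^\top)X_0$.*

*Proof Sketch.* The normal noise is observed exactly, so we condition on it. Section A has the details. □

**Remark 3.1 (When the Tangent Field Ignores $x_\perp$).** For $H$ uniform on $\{0,h\}$ we have $D_s^w(a)=h\,q_w(a-sh)/(q_w(a)+q_w(a-sh))$. These functions determine $q_w$. So the tangent field depends on $\bar h$ alone for every latent law if and only if tangent and normal noise are independent.

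**Remark 3.2 (Only the Shape of the Slice Matters).** Replacing a source $X_0$ by $c(X_0-b)$, with $c>0$, replaces $z_s$ by $c(z_{s/c}-b)$. The sample is unchanged.

## 4. Main Theoretical Results (Source Universality)

**Proof Strategy.** By Remark 3.2, formula (1) should hold whenever the slices are nearly isotropic Gaussians, whatever their centers and scales. Curved data have no exact slices, so we argue locally in three steps.

1. Bochner's identity shows that $V$ is nearly quadratic along a random ray from $X_0$, with curvature $|\nabla V(X_0)|^2/d_x$.
2. Chaining makes this uniform over everything a trajectory can reach.
3. A width estimate shows that the sample is nearly decided at a bounded value of $s$.

### 4.1. Universality on Curved Data

Let $\chi$ be the length of an independent $N(0,I_{d_x})$ vector, and define

$$J=\frac{|\nabla V(X_0)|^2}{d_x},\qquad G=\chi\,\frac{\nabla V(X_0)}{|\nabla V(X_0)|}.$$

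If the gradient vanishes, use a fixed direction. Then $O^\top G$ is exactly standard Gaussian and independent of $X_0$. In particular, $\Psi^\gamma(G)$ is almost surely defined. Let $g_s$ start from $G$.

**Theorem 4.1 (Source Universality).** *Under Assumptions 2.1 and 2.2, suppose $\varepsilon:=L/\sqrt{d_x}\to0$. Then $J$ and $1/J$ are $O_P(1)$, and the following hold for every fixed $S$.*

*(a) Denoisers:*
$$\sup_{s\le S}\ \sup_{c\in s\mathcal C}\big|D_s(X_0+c)-D^\gamma_{\sqrt Js}(G+\sqrt Jc)\big|=O_P(\varepsilon).$$

*(b) Trajectories:*
$$\sup_{s\le S}\big|\sqrt J(z_s-X_0)-(g_{\sqrt Js}-G)\big|=O_P(\varepsilon).$$

*(c) Samples, without early stopping:*
$$\mathbb E|\Psi(X_0)-\Psi^\gamma(G)|^2\to0.$$

By (3), part (a) identifies the velocities of all orders. It also covers discretization. On a grid $0=s_0<\dots<s_N$, Euler's method for the linear schedule iterates $z^{i+1}=z^i+(s_{i+1}-s_i)D_{s_i}(z^i)$ and returns $D_{s_N}(z^N)$.

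**Corollary 4.1 (A Smooth Source Is a Time Rescaling).** *Under the same hypotheses, fix a grid $(s_i)$. The Euler output from $X_0$ is within $O_P(\varepsilon)$ of the Gaussian Euler output from $G$ on the grid $(\sqrt Js_i)$.*

**Proposition 4.1 (Sharp Smoothness Threshold).** *Some sources with i.i.d. coordinates satisfy Assumption 2.2 with $L=\sqrt{d_x}$ and have $\liminf\mathbb E|\Psi(X_0)-\Psi^\gamma(G)|^2>0$ on two-point data.*

*Proof.* Section C proves the theorem and corollary. Section D proves the proposition. □

**Remark 4.1.** The effective latent seed is $U^\top\nabla V(X_0)$ rather than $U^\top X_0$. For i.i.d. coordinates with variance $v$ and Fisher information $\mathcal I$, matching entries of these vectors have correlation $(v\mathcal I)^{-1/2}$. This equals one only for Gaussians.

### 4.2. Sharp Dependence on the Dimensions

**Theorem 4.2 (Sharp Rate).** *Let $X_1=UH$, with $U$ a Haar frame and $H$ 1-strongly log-concave. Suppose $I\preceq\nabla^2V\preceq LI$, and put $\bar J=\mathbb EJ$. For all $d_0\le d_x$,*

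$$\mathbb E\big|\Psi(X_0)-\Psi^\gamma\big(\bar J^{-1/2}\nabla V(X_0)\big)\big|^2\le56L^2\,\frac{d_0^2}{d_x}.$$

*For $H\sim N(0,I)$ and some source with $L=4$, the left side is at least $d_0^2/(64d_x)$.*

*If the source has i.i.d. coordinates and $U$ is deterministic with rows $U_i$, the left side is at most $L^2\sum_i|U_i|^4$.*

*Proof.* The argument is in Section E. □

Thus the worst-case error per latent coordinate vanishes exactly when $d_0=o(d_x)$.

### 4.3. Heavy Tails and Codimension

The structured class of Pi et al. (2026), with an unrestricted latent network, consists of the fields $\kappa_{1,t}x+\lambda_{1,t}U\varphi(U^\top x,t)$. The next result is not asymptotic and does not use Assumption 2.2.

**Theorem 4.3 (Curse of Codimension).** *Let $X_1=UH$ and $m=d_x-d_0$. Suppose $\mathbb E|X_0|^\beta<\infty$ and $\mathbb E|H|^\alpha=\infty$, with $\alpha,\beta>0$.*

*(a) For almost every $U$ and $w$, the slice $q_w$ has a finite moment of order $m+\beta$. For every $t\in(0,1]$,*

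$$\operatorname*{ess\,sup}_a\ \frac{|\psi_t(w+Ua)|}{(1+|a|)^{(m+\beta)/\alpha}}=\infty .$$

*In particular, no $\psi_t$ with $t>0$ is Lipschitz once $m+\beta\ge\alpha$.*

*(b) Let $X_0$ and $H$ be standard multivariate Student vectors with $\tau>2$ degrees of freedom. Then $|\Psi(w+Ua)|\asymp|a|^{(m+\tau)/\tau}$ as $|a|\to\infty$. In contrast, the loss minimizer over the structured class has the exact, 1-Lipschitz sampler $x\mapsto UU^\top x$.*

*Proof.* The argument is in Section F. □

**Remark 4.2.** Taking $\alpha=\tau$ and $\beta\uparrow\tau$ shows that the exponent in (a) is sharp. Part (b) also gives the latent bottleneck a new role. It preserves the heavy tails of the source, which the unconstrained minimizer conditions away.

## 5. Conclusion and Discussion

On low-dimensional data, flow matching sees a slice of its source. For a smooth source in generic position, the sampler is the Gaussian one with a transformed seed and a rescaled clock. To behave differently, a source must violate Assumption 2.2 with $L=o(\sqrt{d_x})$ or be aligned with the data.

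**Limitations.** We study population velocities and say nothing about training. Theorem 4.1 keeps the width bounded, and part (c) has no rate. It does not cover sources with hard boundaries or i.i.d. coordinates of infinite variance. The random orientation is unnecessary for rotation-invariant sources. In general some genericity is needed: for a product source and data on a coordinate axis, the slice is the non-Gaussian marginal itself.

## Impact Statement

This paper proves mathematical properties of existing samplers and releases no model or data.

# Supplementary Material

We abbreviate $n=d_x$, $k=d_0$, $A=\nabla^2V(X_0)$ and $\ell=\operatorname{tr}A/n$.

## A. Proof of Theorem 3.1

For $z=w+Ua$ and $y=Uh$, the weight $f(z-sy)$ in (2) equals $q_w(a-sh)$ times a factor free of $h$. Thus $D_s(w+Ua)=UD_s^w(a)$, and (3) gives the decomposition.

Equation (4) becomes $w'=0$ and $a'=D_s^w(a)$. Given the normal noise $w$, the initial value $a=U^\top X_0$ has density $q_w$. So $U^\top\psi_t(X_0)$ has the conditional law of $\sigma_ta+\mu_tH$, with $a\sim q_w$ independent of $H$. At $t=1$ this law does not depend on $w$. □

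## B. Supplementary Background

We use three published facts. Here $C$ is an absolute constant.

- **(F1)** If $\phi$ is $\Lambda$-Lipschitz on $SO(n)$ for the Frobenius norm, then $\|\phi(O)-\mathbb E\phi(O)\|_{\psi_2}\le C\Lambda/\sqrt n$ (Vershynin, 2018, Theorem 5.2.7).
- **(F2)** If a centered process on $\mathcal T\ni0$ has $Z_0=0$ and $\|Z_y-Z_{y'}\|_{\psi_2}\le b|y-y'|$, then $\mathbb E\sup_{\mathcal T}|Z_y|\le Cb\,\omega(\mathcal T)$ (Talagrand's comparison inequality; Vershynin, 2018, Corollary 8.6.3).
- **(F3)** If $\pi$ is $b$-strongly log-concave, then $\operatorname{Var}_\pi\phi\le b^{-1}\mathbb E_\pi|\nabla\phi|^2$ and $W_2^2(\pi',\pi)\le b^{-2}\mathbb E_{\pi'}|\nabla\log(d\pi'/d\pi)|^2$. These are the Poincaré inequality and the combined Talagrand and log-Sobolev inequalities (Bakry et al., 2014).

We also need two standard computations.

**Lemma B.1 (Bochner's Identity).** *If $\mathbb E|\nabla V(X_0)|^4$ and $\mathbb E\|A\|_F^2$ are finite, then*

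$$n^2\,\mathbb E(J-\ell)^2=\mathbb E\|A\|_F^2+\mathbb E\langle A\nabla V,\nabla V\rangle.$$

*Proof.* For a vector field $\xi\in C_c^2$, two integrations by parts give

$$\mathbb E(\langle\nabla V,\xi\rangle-\operatorname{div}\xi)^2=\mathbb E\operatorname{tr}[(\nabla\xi)^2]+\mathbb E\langle A\xi,\xi\rangle.$$

Mollification extends this to $C^1_c$. Take $\xi(x)=\eta(x/r)\nabla V(x)$ for a smooth cutoff $\eta$, and let $r\to\infty$ by dominated convergence. □

**Lemma B.2 (Random Compression).** *For symmetric traceless $M$ and a Haar $n\times k$ frame $U$, we have $\mathbb EU^\top MU=0$ and*

$$\frac{k(k+1)}{n(n+2)}\|M\|_F^2\le\mathbb E\|U^\top MU\|_F^2\le\frac{k(k+1)}{n^2}\|M\|_F^2.$$

*Proof.* The mean vanishes by symmetry. Complete $U$ to a Haar basis $(u_i)$. Spherical fourth moments give $\mathbb E(u_1^\top Mu_1)^2=2\|M\|_F^2/(n(n+2))$. Since $\sum_i\mathbb E(u_i^\top Mu_1)^2=\|M\|_F^2/n$, each off-diagonal entry has second moment $\|M\|_F^2/((n-1)(n+2))$. Sum over the entries. □

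## C. Proof of Theorem 4.1

Let $\theta=Oe_1$, which is uniform on the sphere and independent of $X_0$. Define

$$W(r)=V(X_0+r\theta)-V(X_0),\qquad F(y)=V(X_0+y)-V(X_0)-\langle\nabla V(X_0),y\rangle-\tfrac J2|y|^2.$$

Translating the integration variable gives, for measurable $\phi\ge0$,

$$\mathbb E\big[e^{-W(r)}\phi(X_0+r\theta,\theta)\big]=\mathbb E\,\phi(X_0,\theta).\tag{6}$$

Assumption 2.2 gives $J=O_P(1)$. Also, $\mathbb E[W'(0)^2\mid X_0]=J$.

**Lemma C.1 (Uniform Quadratic Expansion).** *Fix $R$. For deterministic sets $\mathcal T$ in the ball of radius $R$ with $\omega(\mathcal T)=O(1)$,*

$$\sup_{y\in\mathcal T}|F(Oy)|=O_P(\varepsilon).$$

*Proof.* Put $\Lambda=\sup_{|y|\le R}\|\nabla^2V(X_0+y)\|_{\rm op}$, so that $\Lambda=O_P(L)$.

**Step 1: One ray.** Let $j(x)=|\nabla V(x)|^2/n$ and $\mathcal E(x,\theta)=\theta^\top\nabla^2V(x)\theta-j(x)$. Assumption 2.2 and Cauchy–Schwarz give

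$$\mathbb E\|A\|_F^2=O(nL^2),\qquad \mathbb E|\langle A\nabla V,\nabla V\rangle|=O(nL).$$

Lemma B.1 and Lemma B.2 with $k=1$ then give $\mathbb E\,\mathcal E(X_0,\theta)^2=O(\varepsilon^2)$. By (6),

$$I_1:=\int_0^Re^{-W(r)}|\mathcal E(X_0+r\theta,\theta)|\,dr=O_P(\varepsilon).$$

Since $|\sqrt{j(X_0+r\theta)}-\sqrt J|\le R\Lambda/\sqrt n$ for $r\le R$, we also have

$$I_2:=\sup_{r\le R}|j(X_0+r\theta)-J|=O_P(\varepsilon).$$

The function $r\mapsto F(r\theta)$ and its derivative vanish at 0. Its second derivative is $\mathcal E(X_0+r\theta,\theta)+j(X_0+r\theta)-J$.

Let $r_*$ be the first $r\le R$ with $|F(r\theta)|=1$, or $R$ if there is none. On $[0,r_*]$ we have $W\le B:=1+R|W'(0)|+JR^2/2$, and $B=O_P(1)$. Integrating twice,

$$\sup_{r\le r_*}|F(r\theta)|\le Re^BI_1+R^2I_2=O_P(\varepsilon).$$

With probability tending to one this is less than 1, which forces $r_*=R$. Hence $\sup_{r\le R}|F(r\theta)|=O_P(\varepsilon)$.

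**Step 2: The whole set.** Condition on $X_0$. On the ball of radius $R$, the gradient $\nabla F$ is $(\Lambda+J)$-Lipschitz and vanishes at 0.

Fix $y,y'$ in this ball. On the convex set $\{\|Q\|_{\rm op}\le1\}$, the map $Q\mapsto F(Qy)-F(Qy')$ has gradient

$$\nabla F(Qy)y^\top-\nabla F(Qy')y'^\top,$$

whose Frobenius norm is at most $2R(\Lambda+J)|y-y'|$.

Let $Z_y=F(Oy)-\mathbb E_OF(Oy)$ and $\mathcal T'=\mathcal T\cup[0,R]e_1$. By (F1) and (F2),

$$\mathbb E_O\sup_{\mathcal T'}|Z_y|\le CR(\Lambda+J)\,\omega(\mathcal T')/\sqrt n .$$

So $\sup_{\mathcal T'}|Z_y|=O_P(\varepsilon)$. Finally, $\mathbb E_OF(Oy)$ depends only on $|y|$, and therefore

$$F(Oy)=Z_y-Z_{|y|e_1}+F(|y|\theta).$$

Step 1 bounds the last term. □

Define the seminorm $\|x\|_{\mathcal M}=\sup_{y\in\mathcal M}|\langle x,y\rangle|$.

**Lemma C.2 (Late Times).** *For data in a fixed compact set $\mathcal M$ and every $S>0$,*

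$$\mathbb E\big|\Psi(X_0)-(z_S-X_0)/S\big|^2\le4\,\mathbb E\|X_0\|_{\mathcal M}/S.$$

*Proof.* Call the difference $v$. By (5),

$$v=\frac{X_0}S-\int_S^\infty\frac{z_s-sD_s(z_s)}{s^2}\,ds.$$

Jensen's inequality and the second part of (5) give $\mathbb E\|v\|_{\mathcal M}\le2\,\mathbb E\|X_0\|_{\mathcal M}/S$. Since $D_s$ takes values in $\mathcal C$, we have $v\in\mathcal C-\mathcal C$. Hence $|v|^2=\langle v,v\rangle\le2\|v\|_{\mathcal M}$. □

*Proof of Theorem 4.1.*

**Lower bound on $J$.** Fix $r\ge1$. Markov's inequality gives $\mathbb P(|\langle X_0,\theta\rangle|\ge r/2)\le2C_0/r$.

Apply (6) with $\phi(x,\theta)=\mathbf 1\{|\langle x,\theta\rangle|\ge r/2\}$. The left integrand is at least $e^{-2}$ when $W(r)\le2$ and $|\langle X_0,\theta\rangle|<r/2$. Therefore

$$\mathbb P(W(r)\le2)\le2C_0(1+e^2)/r.$$

Now $W(r)=rW'(0)+Jr^2/2+F(r\theta)$. On $\{J\le r^{-4}\}$, the first term exceeds 1 with conditional probability at most $r^{-2}$, and the second is at most $1/2$. The third tends to zero in probability. So

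$$\limsup_n\mathbb P(J\le r^{-4})\le2C_0(1+e^2)/r+r^{-2},$$

and $1/J=O_P(1)$.

**Part (a).** Apply Lemma C.1 to

$$\mathcal T=\{s(c-y):0\le s\le S,\ c\in\operatorname{conv}\mathcal M_0,\ y\in\mathcal M_0\},$$

which has radius at most $2S$ and width at most $2SC_0$.

Up to terms free of $y$, the log-weights in (2) for the two denoisers in (a) are

$$s\langle\nabla V(X_0)+Jc,y\rangle-\tfrac12Js^2|y|^2-F(c-sy)$$

and

$$s\langle\sqrt JG+Jc,y\rangle-\tfrac12Js^2|y|^2 .$$

We have $\nabla V(X_0)=(\sqrt n/\chi)\sqrt JG$ and $\mathbb E\|G\|_{\mathcal M}\le C_0$. So the log-weights differ uniformly by at most

$$\delta:=\sup_{y\in\mathcal T}|F(Oy)|+S\sqrt J\,|\sqrt n/\chi-1|\,\|G\|_{\mathcal M}=O_P(\varepsilon).$$

The two posteriors then have density ratio in $[e^{-2\delta},e^{2\delta}]$. They live in the unit ball, so their means differ by at most $\eta:=e^{2\delta}-1=O_P(\varepsilon)$.

**Part (b).** The Jacobian of $D_r^\gamma$ is $r$ times the posterior covariance, so $D_r^\gamma$ is $r$-Lipschitz. Put $\Delta_s=G+\sqrt J(z_s-X_0)-g_{\sqrt Js}$. Since $z_s-X_0\in s\mathcal C$, part (a) gives

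$$|\Delta_s'|\le\sqrt J\eta+Js|\Delta_s|,\qquad\Delta_0=0.$$

By Grönwall's inequality, $\sup_{s\le S}|\Delta_s|\le\sqrt JS\eta\,e^{JS^2/2}=O_P(\varepsilon)$.

**Part (c).** On $\{J>0\}$, put $r=\sqrt JS$. Then

$$|\Psi(X_0)-\Psi^\gamma(G)|\le\Big|\Psi(X_0)-\frac{z_S-X_0}S\Big|+\frac{|\Delta_S|}r+\Big|\frac{g_r-G}r-\Psi^\gamma(G)\Big|.$$

We bound the three terms in turn.

- Averaging over $O$ gives $\mathbb E\|X_0\|_{\mathcal M}=\omega(\mathcal M_0)\,\mathbb E|X_0|/\mathbb E\chi\le2C_0^2$. By Lemma C.2, the first term has second moment at most $8C_0^2/S$.
- The second term tends to zero in probability for fixed $S$.
- For the third, rotate by $O^\top$. The seed $O^\top G$ is standard Gaussian and independent of $J$. By Lemma C.2, the second moment given $J$ is at most $4C_0/(\sqrt JS)$.

Let $n\to\infty$ and then $S\to\infty$, using $1/J=O_P(1)$. This gives convergence in probability. Both samples lie in the unit ball, so it also gives convergence in $L^2$. □

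*Proof of Corollary 4.1.* The iterates satisfy $z^i-X_0\in s_i\mathcal C$. Let $g^i$ be the Gaussian iterates and $\Delta^i=G+\sqrt J(z^i-X_0)-g^i$. As in part (b),

$$|\Delta^{i+1}|\le|\Delta^i|+(s_{i+1}-s_i)(\sqrt J\eta+Js_i|\Delta^i|).$$

So $\Delta^N=O_P(\varepsilon)$. The outputs differ by at most $\eta+\sqrt Js_N|\Delta^N|$. □

## D. Proof of Proposition 4.1

Take

$$V(x)=\sum_i\big(x_i^2/2+n^{-1/2}\cos(\sqrt n\,x_i)\big).$$

Each coordinate has density $1+O(n^{-1/2})$ times the standard Gaussian density. Also $|\nabla V(x)|\le|x|+\sqrt n$ and $\|\nabla^2V\|_{\rm op}\le1+\sqrt n$. So Assumption 2.2 holds with $L=\sqrt n$.

Let the data be uniform on $\{\pm\theta\}$. With $W$ as in Section C,

$$W'(r)=r+\sum_i\theta_i\big[X_{0,i}-\sin(\sqrt nX_{0,i}+r\sqrt n\,\theta_i)\big].$$

Given $\theta$, the brackets are independent and have bounded third moments. Comparison with the Gaussian density shows that, up to uniform errors $O(n^{-1/2})$, each has mean 0 and variance $3/2$. Its values at $r=0$ and $r=1$ have covariance $1+\frac12\cos(\sqrt n\,\theta_i)$, up to the same error.

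Since $\sum_i|\theta_i|\le\sqrt n$, the conditional mean and variance of $W'(r)$ are bounded on $[0,1]$. Hence $W(1)=O_P(1)$. Moreover,

$$\sum_i\theta_i^2\cos(\sqrt n\,\theta_i)\to\mathbb E[\gamma_1^2\cos\gamma_1]=0$$

in probability. By Lyapunov's theorem, the conditionally centered pair $(W'(0),W'(1))$ is asymptotically Gaussian with variances $3/2$ and covariance 1. This limit is nondegenerate and the means are bounded, so

$$\liminf_n\mathbb P\big(W'(0)>0>W'(1)\big)>0.\tag{7}$$

Scalar flows preserve order. Hence $\langle\Psi,\theta\rangle$ is nondecreasing along lines parallel to $\theta$. Together with symmetry, order preservation also gives $\Psi^\gamma(G)=\theta\operatorname{sign}W'(0)$.

Suppose the error tends to zero along a subsequence. Then

$$\langle\Psi(x),\theta\rangle=\operatorname{sign}\langle\nabla V(x),\theta\rangle$$

holds at $x=X_0$ with probability tending to one. By (6) and $W(1)=O_P(1)$, the same is true at $x=X_0+\theta$. Monotonicity now contradicts (7). □

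## E. Proof of Theorem 4.2

**Lemma E.1 (Stability in the Source).** *Let $H$ be 1-strongly log-concave on $\mathbb R^k$. Let $\widetilde\Psi$ be its sampler from a source $\zeta\sim e^{-\Phi}$, and put $\rho(x)=\nabla\Phi(x)-x$. Then*

$$\|\widetilde\Psi(\zeta)-\Psi^\gamma(\nabla\Phi(\zeta))\|_{L^2}\le2\|\rho(\zeta)\|_{L^2}.$$

*Proof.* At $(s,z)$, the Gaussian posterior $\pi$ is $(1+s^2)$-strongly log-concave. By (F3), $D_s^\gamma$ is $s/(1+s^2)$-Lipschitz. So the maps $g_0\mapsto g_s/\sqrt{1+s^2}$ are 1-Lipschitz. They converge almost everywhere, hence everywhere, and $\Psi^\gamma$ is defined at every point.

The posterior $\pi'$ for the source $e^{-\Phi}$ satisfies $\nabla_h\log(d\pi'/d\pi)=s\rho(z-sh)$. Let $\widetilde D_s$ be its mean. By (F3),

$$|\widetilde D_s(z)-D_s^\gamma(z)|^2\le\frac{s^2}{(1+s^2)^2}\,\mathbb E\big[|\rho(\zeta)|^2\,\big|\,\zeta+sH=z\big].$$

The trajectory $\zeta_s$ has the law of $\zeta+sH$. So $e_s:=|\widetilde D_s-D_s^\gamma|(\zeta_s)$ satisfies $\|e_s\|_{L^2}\le\frac s{1+s^2}\|\rho(\zeta)\|_{L^2}$.

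Start $g_s$ at $\nabla\Phi(\zeta)$. Grönwall's inequality gives

$$\frac{|\zeta_s-g_s|}{\sqrt{1+s^2}}\le|\rho(\zeta)|+\int_0^s\frac{e_r}{\sqrt{1+r^2}}\,dr.$$

Let $s\to\infty$, and use Minkowski's inequality with $\int_0^\infty r(1+r^2)^{-3/2}dr=1$. □

**Upper bounds.** Integration by parts gives $\bar J=\mathbb E\ell\in[1,L]$.

Condition on $U$ and $w$. Let $a=U^\top X_0$, let $b$ be the mean of $q_w$, and put $\zeta=\sqrt{\bar J}(a-b)$. By Remark 3.2, the source $\zeta$ produces the same sample as $a$. Its potential satisfies $\nabla\Phi(\zeta)=\bar J^{-1/2}U^\top\nabla V(X_0)$.

As a function of $a$, the vector $\rho(\zeta)$ has mean zero and Jacobian $\bar J^{-1/2}(U^\top AU-\bar JI)$. The slice is 1-strongly log-concave. Theorem 3.1, Lemma E.1 and (F3) therefore bound the mean squared error by

$$\frac4{\bar J}\,\mathbb E\|U^\top AU-\bar JI\|_F^2.\tag{8}$$

For Haar $U$, which is independent of $X_0$, Lemma B.2 with $M=A-\ell I$ gives

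$$\mathbb E\|U^\top AU-\bar JI\|_F^2\le2k^2L^2/n+k\,\mathbb E(\ell-\bar J)^2.$$

Lemma B.1 gives $\mathbb E(\ell-J)^2\le2L^2/n$. By (F3),

$$\operatorname{Var}J\le\mathbb E|2A\nabla V/n|^2\le4L^2\bar J/n.$$

So (8) is at most $4(2k^2+12k)L^2/n\le56L^2k^2/n$.

For i.i.d. coordinates, $A$ is diagonal with i.i.d. entries in $[1,L]$ of mean $\bar J$. For deterministic $U$, the expectation in (8) then equals $\operatorname{Var}(A_{11})\sum_i|U_i|^4$, and $\operatorname{Var}(A_{11})\le L^2/4$.

**Lower bound.** Let $X_0\sim N(0,A^{-1})$, where $A$ is diagonal with $\lfloor n/2\rfloor$ entries equal to 4 and the rest equal to 1. Then $\|A-\bar JI\|_F^2\ge2n$.

The slice is $N(b,\Gamma^{-1})$ with $\Gamma=U^\top AU$. For $H\sim N(0,I)$, the latent flow is $a_s-b=(I+s^2\Gamma)^{1/2}(a-b)$. So the latent sample is $\xi=\Gamma^{1/2}(a-b)$, which is standard Gaussian given $U$.

The latent Gaussian sampler is the identity, and $U^\top\nabla V(X_0)=\Gamma^{1/2}\xi$. The spectrum of $\Gamma$ and the number $\bar J$ lie in $[1,4]$. By Lemma B.2, the error is

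$$\mathbb E\|I-(\Gamma/\bar J)^{1/2}\|_F^2\ge\frac{\mathbb E\|\Gamma-\bar JI\|_F^2}{64}\ge\frac{2k(k+1)}{64(n+2)}\ge\frac{k^2}{64n}.\qquad\square$$

## F. Proof of Theorem 4.3

**Part (a).** A Haar frame maps each unit vector of $\mathbb R^k$ to a uniform point of $\mathbb S^{n-1}$. Polar coordinates in $\mathbb R^k$ and $\mathbb R^n$ give the Blaschke–Petkantschin identity

$$\mathbb E_U\int_{\mathbb R^k}|h|^{m+\beta}f(x+Uh)\,dh=\frac{|\mathbb S^{k-1}|}{|\mathbb S^{n-1}|}\int_{\mathbb R^n}|y|^\beta f(x+y)\,dy.$$

The right side is finite for every $x$. By Fubini's theorem, the inner integral on the left is finite for almost every $(U,x)$. Hence almost every slice has a finite moment of order $m+\beta$.

Fix such a slice. If the essential supremum were finite, then $\psi_t(w+Ua)$ would have a finite $\alpha$-th moment under $a\sim q_w$. By Section A, its tangent part has the law of the independent sum $\sigma_ta+\mu_tH$. Since $\mu_t>0$, that sum has infinite $\alpha$-th moment, a contradiction.

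**Part (b).** The slice is

$$q_w(a)\propto(\tau+|w|^2+|a|^2)^{-(n+\tau)/2},$$

so $q_w(|a|>r)\asymp r^{-(m+\tau)}$ as $r\to\infty$.

The slice and the latent law are orthogonally invariant, so the latent denoiser is a radial field. By uniqueness in (4), trajectories stay on their rays and keep their order. Thus $\Psi^w(a)=\varrho(|a|)\,a/|a|$ for a nondecreasing $\varrho\ge0$.

Since $\varrho(|a|)$ has the atomless law of $|H|$,

$$\mathbb P(|H|>\varrho(r))=q_w(|a|>r).$$

Together with $\mathbb P(|H|>r)\asymp r^{-\tau}$, this gives $\varrho(r)\asymp r^{(m+\tau)/\tau}$.

In the structured class, the loss at time $t$ is $\lambda_{1,t}^2\,\mathbb E|\varphi(U^\top X_t,t)-H|^2$. It is minimized by $\varphi=\mathbb E[H\mid U^\top X_t]$. This is latent flow matching from the *marginal* $U^\top X_0$, which has the same law as $H$. The radial argument now gives $\varrho(r)=r$, so the sampler is $x\mapsto UU^\top x$. □
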